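# Minimizing SOLAR's Pairwise Squared Hinge Loss Approximates MAP Within Θ(m^{5/8})

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SOLAR algorithms learn to rank by competing with the model of least pairwise squared hinge loss. This paper determines how well that model ranks. Consider one query with $m$ freely scored documents, an arbitrary distribution of binary relevance labels, and an unweighted, unregularized pairwise loss. We prove that the worst-case ratio between the best Mean Average Precision (MAP) and the MAP of a squared hinge minimizer is $\Theta(m^{5/8})$. This is one case of a general formula. Its lower bound holds for every nonnegative, convex, non-increasing loss with a negative right derivative at zero, and it is tight if the loss is Lipschitz or decays exponentially. The ratio is $\Theta(\sqrt m)$ for the hinge and logistic losses and $\Theta(m/\log^{3/2}m)$ for the exponential loss. No loss in the class beats order $\sqrt m$. The lower bound also applies to the online algorithms, under i.i.d. feedback with randomly ordered pairs. On a two-feature instance where a linear model has MAP $1-O(m^{-5/8})$, SOLAR-II with any $\gamma$ and SOLAR-I with sufficiently small $C$ have long-run MAP $O(m^{-5/8})$.

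## 1 Introduction

Pairwise learning to rank turns relevance feedback into preferences between two documents and minimizes a convex loss of the score differences. RankSVM [11], RankBoost [9] and RankNet [2] are the standard batch examples. Wang, Wan, Zhang and Hoi [18] proposed two online algorithms of this kind, SOLAR-I and SOLAR-II, which use the squared hinge loss. They stated lower bounds on the online cumulative MAP and NDCG, and interpreted them as saying that little is lost against the best model chosen in hindsight.

Those bounds involve the *loss* of the competing model rather than its MAP. They say little when users disagree about what is relevant, because every model may then have a large loss. Some gap in MAP is known to be unavoidable, since no convex function of the scores is calibrated for average precision [3]. That result does not say how large the gap is, or whether it depends on the loss.

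This paper answers both questions for a single query with $m$ documents and binary relevance. The table gives the worst-case ratio between the optimal MAP and the MAP of a minimizer of the expected pairwise loss over all score vectors. Each entry is tight up to constant factors.

| Loss $\varphi(z)$ | Used by | Worst-case MAP ratio |
|---|---|---|
| $(1-z)_+$ | RankSVM | $\sqrt m$ |
| $\log(1+e^{-z})$ | RankNet | $\sqrt m$ |
| $(1-z)_+^2$ | SOLAR | $m^{5/8}$ |
| $(1-z)_+^q$, fixed $q\ge1$ | | $m^{(2q+1)/(2q+4)}$ |
| $e^{-z}$ | RankBoost | $m/\log^{3/2}m$ |

Our contributions are as follows. (i) For every admissible convex loss (Section 3.2), we construct a query on which almost all users want the same single document, yet every minimizer puts at least $\sqrt m$ documents ahead of it. (ii) We prove a matching upper bound on the MAP ratio for Lipschitz losses and for exponentially decaying losses. (iii) We transfer both bounds to the long-run performance of SOLAR-II, and of SOLAR-I with small $C$, under i.i.d. feedback with randomly ordered pairs. Here the upper bound assumes linearly independent features.

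Section 2 discusses related work, and Section 3 sets up the problem. Section 4 analyzes the minimizers, Section 5 treats the online algorithms, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Related Work

Our results concern both the consistency of ranking surrogates and the analysis of online learners.

### 2.1 Learning to Rank

Chen et al. [5] bounded $1-\mathrm{MAP}$ and $1-\mathrm{NDCG}$ by pairwise losses, and this is the basis of the analysis in [18]. Duchi, Mackey and Jordan [8] showed that common convex pairwise surrogates are inconsistent for pairwise disagreement. The closest result to ours is that of Calauzènes, Usunier and Gallinari [3], who ruled out calibration for average precision for every convex function of the scores. Calibration can be recovered for NDCG by standardizing the labels [1], and for MAP by a surrogate with quadratically many variables [12].

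Two later papers examine the size of such failures. Struminsky, Lacoste-Julien and Osokin [17] bound the additive inconsistency of a quadratic surrogate, with MAP as an example. Rudin and Wang [16] construct data on which convex losses, minimized over a restricted model class, give poor rank statistics. We are not aware of an earlier tight approximation ratio for MAP for any loss in the table.

We read first-order optimality as conservation of a flow. This is standard in network optimization [15] and underlies least-squares ranking on graphs [10]. Writing average precision as a sum over pairs is also standard [12].

### 2.2 Online Learning

SOLAR-I applies the PA-II update [6] to feature differences, and SOLAR-II applies the AROW update [7]. Chaudhuri and Tewari [4] gave matching upper and lower bounds on cumulative NDCG and AP loss when the data are separable with a margin. We allow conflicting feedback and compare with the MAP of the best ranking. Our convergence proofs use the PA-II loss bound and the Robbins–Siegmund theorem [13] in the usual way.

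## 3 Ranking by Pairwise Loss Minimization

### 3.1 Problem Formulation

A query has $m$ documents. A user finds a set $S$ of them relevant, where $S$ is drawn from a distribution $P$. A ranking $\pi$ puts document $i$ at position $\pi(i)$. For nonempty $S$,

$$\mathrm{AP}(\pi,S)=\frac1{|S|}\sum_{i\in S}\frac{|\{j\in S:\pi(j)\le\pi(i)\}|}{\pi(i)}=\frac1{|S|}\sum_{\{i,j\}\subseteq S}\frac1{\max(\pi(i),\pi(j))}.\tag{1}$$

The last sum is over unordered pairs, with $i=j$ allowed. The NDCG of $\pi$ on $S$ is $\sum_{i\in S}1/\log_2(1+\pi(i))$, divided by its maximum over rankings. Both measures are zero for $S=\emptyset$. We write $\mathrm{MAP}(\pi)$ and $\mathrm{NDCG}(\pi)$ for their expectations under $P$, and $\mathrm{MAP}^*=\max_\pi\mathrm{MAP}(\pi)$.

Let $p_{ij}=\Pr(i\in S,\ j\notin S)$. The expected pairwise loss of a score vector $v\in\mathbb R^m$ is

$$F(v)=\sum_{i\ne j}p_{ij}\,\varphi(v_i-v_j).\tag{2}$$

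A ranking *sorts* $v$ if it lists the documents in non-increasing order of score, with ties broken arbitrarily. A *$\varphi$-ranking* is a ranking that sorts some minimizer of $F$.

### 3.2 Admissible Losses

A loss $\varphi:\mathbb R\to[0,\infty)$ is *admissible* if it is convex and non-increasing and its right derivative satisfies $\varphi'_+(0)<0$. It is *light-tailed* if $\varphi(z)=O(e^{-z})$ as $z\to+\infty$. Any other exponential rate reduces to this one by rescaling the scores.

Put $G(z)=-\varphi'_+(z)$, which is non-increasing and right-continuous. We multiply $\varphi$ by a constant so that $G(0)=1$. For large $m$, define

$$K=\max\{j\in\mathbb N:\ j^3\,G(-j)\le m\},\qquad \rho=\frac{m}{K^{3/2}}.\tag{3}$$

Then $K\to\infty$ as $m\to\infty$. Also $K\le m^{1/3}$, so $\rho\ge\sqrt m$.

The table in Section 1 lists the order of $\rho$. Indeed, $K=\Theta(m^{1/3})$ for a Lipschitz loss, $K=\Theta(m^{1/(q+2)})$ for $(1-z)_+^q$, and $K=\Theta(\log m)$ for $e^{-z}$. Except in Appendix C, the constants in $O$, $\Omega$ and $\Theta$ depend only on $\varphi$.

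### 3.3 The SOLAR Algorithms

Document $i$ has a feature vector $x_i$, and a model $w$ gives it the score $w^\top x_i$. Fix $1\le k\le\binom m2$. The query is issued repeatedly, and each visit proceeds as follows.

(i) The learner displays a ranking that sorts its current scores.

(ii) A fresh set $S\sim P$ is drawn. Independently, $k$ unordered pairs of documents are drawn uniformly without replacement, in random order.

(iii) Each drawn pair with $i\in S$ and $j\notin S$ becomes a training triplet with difference vector $z_t=x_i-x_j$. The learner processes these triplets in turn.

The case $k=\binom m2$ is full feedback with shuffled pairs. Let $\ell_t(w)=(1-w^\top z_t)_+$, $w_1=0$ and $\Sigma_1=I$. The updates of [18] are

$$\text{SOLAR-I:}\quad w_{t+1}=w_t+\frac{\ell_t(w_t)}{\|z_t\|^2+1/(2C)}\,z_t,$$

$$\text{SOLAR-II:}\quad w_{t+1}=w_t+\frac{\ell_t(w_t)}{\beta_t}\Sigma_tz_t,\qquad \Sigma_{t+1}=\Sigma_t-\frac{\Sigma_tz_tz_t^\top\Sigma_t}{\beta_t},$$

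where $\beta_t=z_t^\top\Sigma_tz_t+\gamma$. Our results hold whether $\Sigma_t$ is updated on every triplet or only on those with positive loss. The online cumulative MAP after $Q$ visits is the average AP of the $Q$ displayed rankings, and likewise for NDCG.

## 4 Theoretical Analysis

We first describe the minimizers of $F$ by a flow. Call $g$ a *force at $z$* if $-g$ is a subgradient of $\varphi$ at $z$. By convexity,

$$0\le G(z)\le g\le G(z')\qquad\text{for all }z'<z.\tag{4}$$

Choose $d>0$ with $G(d)\ge1/2$, and a constant $c\ge G(-1)\ge1$. Then every force $g$ at $z$ satisfies

$$z\le0\Rightarrow g\ge1,\qquad z\ge0\Rightarrow g\le c,\qquad g<\tfrac12\Rightarrow z>d.\tag{5}$$

The subgradient inequality also gives $g\le\varphi(z-1)$. For a light-tailed loss we may therefore enlarge $c$ so that

$$z\ge0\Rightarrow g\le ce^{-z}.\tag{6}$$

**Lemma 4.1.** *Suppose $\varphi$ is admissible and $F$ has a minimizer. There are numbers $g_{ij}$, one for each pair with $p_{ij}>0$, with the following properties.*

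*(a) For every minimizer $v$, the number $g_{ij}$ is a force at $v_i-v_j$.*

*(b) If a flow of $p_{ij}g_{ij}$ is sent from $i$ to $j$, then the flow into any set of documents equals the flow out of it.*

*(c) The numbers are invariant under every permutation of the documents that preserves $P$.*

*Proof.* At one minimizer $v$, the condition $0\in\partial F(v)$ gives forces with $\sum p_{ij}g_{ij}(e_i-e_j)=0$, where the $e_i$ are the unit vectors. This is (b).

Let $v'$ be another minimizer, and write $\Delta_{ij}=v_i-v_j$ and $\Delta'_{ij}=v'_i-v'_j$. The nonnegative terms
$$p_{ij}\big[\varphi(\Delta'_{ij})-\varphi(\Delta_{ij})+g_{ij}(\Delta'_{ij}-\Delta_{ij})\big]$$
sum to $F(v')-F(v)=0$. So each supporting line also touches $\varphi$ at $\Delta'_{ij}$, which gives (a).

The families satisfying (a) and (b) form a convex set that is preserved by the symmetries of $P$. Averaging over these symmetries gives (c). □

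Our first theorem is the lower bound. It needs no assumption on the tail of the loss.

**Theorem 1.** *Let $\varphi$ be admissible and $m$ sufficiently large. There are a distribution $P$ and a document $\star$ such that $F$ has a minimizer and the following hold.*

*(a) Every ranking with $\star$ first has MAP and NDCG at least $1-O(1/\rho)$.*

*(b) Every $\varphi$-ranking puts at least $\rho$ documents ahead of $\star$. Its MAP is $O(1/\rho)$ and its NDCG is $O(1/\log m)$.*

The proof is in Appendix A, and the idea is as follows. Most users want only $\star$. The rest, a fraction $\varepsilon$, want an initial segment of a chain of about $K$ groups of documents. These users spread the scores of the chain over an interval of length about $K$, and the chain carries a flow of about $\varepsilon m^2/K^3$ without contracting. The bottom group is occasionally preferred to $\star$, and pulls it down with a flow of about $\varepsilon mG(-K)$. Holding $\star$ below $1/\varepsilon$ documents takes a flow of about $1/\varepsilon$. Equating the three quantities gives (3), with $\varepsilon=1/\rho$.

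The NDCG in part (b) is of the lowest possible order, because every ranking has NDCG at least $1/\log_2(1+m)$ on every nonempty set.

To show that no distribution is worse for MAP, we need two facts about average precision. Let $H_m=\sum_{j\le m}1/j$.

**Lemma 4.2.** *Let $\pi$ be any ranking and $V=\mathrm{MAP}(\pi)$.*

*(a) If $U$ is a prefix of $\pi$, then $\mathbb E|S\cap U|\le2V\sqrt{m|U|}$. In particular, $\mathbb E|S|\le2Vm$.*

*(b) Let $\pi^*$ be another ranking, $\lambda\ge1$, and $D=\{i:\pi(i)>\lambda\pi^*(i)\}$. For nonempty $S$,*
$$\mathrm{AP}(\pi^*,S)\le\lambda\,\mathrm{AP}(\pi,S)+\sum_{i\in S\cap D}\min\Big(\frac1{\pi^*(i)},\frac{H_m}{|S|}\Big).$$

*Proof.* (a) For nonempty $S$ and $U$, equation (1) gives
$$\mathrm{AP}(\pi,S)\ge\frac{|S\cap U|^2}{2|U||S|}\qquad\text{and}\qquad\mathrm{AP}(\pi,S)\ge\frac{|S|}{2m}.$$
Take the geometric mean, and then the expectation.

(b) Use the pair form of (1). A pair that avoids $D$ contributes at most $\lambda$ times as much under $\pi^*$ as under $\pi$. The pairs containing a given $i\in S\cap D$ contribute $|S|^{-1}\sum_{j\in S}1/\max(\pi^*(i),\pi^*(j))$ under $\pi^*$. This is at most both $1/\pi^*(i)$ and $H_m/|S|$. □

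For a minimizer $v$ and a threshold $\theta$, let $U(\theta)=\{i:v_i>\theta\}$. Let $\Psi(\theta)$ be the flow into $U(\theta)$, which equals the flow out of it. The next lemma is the main step. It says that no distribution with small MAP can carry more flow across a long interval of scores than the chain does, up to a constant.

**Lemma 4.3.** *Let $\varphi$ be admissible and light-tailed, and $m$ sufficiently large. Let $\pi$ sort a minimizer $v$, and put $V=\mathrm{MAP}(\pi)$. For every $\tau\in\mathbb R$ there is $\theta\in[\tau-K,\tau)$ with $\Psi(\theta)=O(V\rho^2)$.*

The proof is in Appendix B. Combining the three lemmas gives the upper bound.

**Theorem 2.** *Let $\varphi$ be admissible and either light-tailed or Lipschitz, and let $m$ be sufficiently large. For every distribution $P$ and every $\varphi$-ranking $\pi$,*
$$\mathrm{MAP}^*\le O(\rho)\cdot\mathrm{MAP}(\pi).$$

*Proof.* Let $\pi$ sort the minimizer $v$, and put $V=\mathrm{MAP}(\pi)$. We first show that the flow into any document $i$ is $O(V\rho^2)$. By Lemma 4.2(a), $\sum_jp_{ji}\le\mathbb E|S|\le2Vm$.

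If $\varphi$ is Lipschitz, all forces are bounded, and the claim follows from $m\le\rho^2$. If $\varphi$ is light-tailed, apply Lemma 4.3 with $\tau=v_i$. Since $i\in U(\theta)$, the flow into $i$ from outside $U(\theta)$ is at most $\Psi(\theta)$. For $j\in U(\theta)$ we have $v_j-v_i>-K$, so $g_{ji}\le G(-K)\le m/K^3$. These documents send at most $2Vm^2/K^3=2V\rho^2$ in total. This proves the claim.

By conservation, the flow out of $i$ is also $O(V\rho^2)$. If $j$ is ranked ahead of $i$, then $g_{ij}\ge1$ by (5). Hence

$$\sum_{j:\,\pi(j)<\pi(i)}p_{ij}=O(V\rho^2).\tag{7}$$

Call $i$ *buried* if $i\in S$ and at least half of the first $\pi(i)$ documents are irrelevant. The left side of (7) is at least $\frac12\pi(i)\Pr(i\text{ is buried})$. Therefore $\Pr(i\text{ is buried})=O(V\rho^2/\pi(i))$.

A relevant document that is not buried has precision above $1/2$ at its position. So there are at most $2|S|\,\mathrm{AP}(\pi,S)$ such documents.

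Apply Lemma 4.2(b) with an optimal $\pi^*$ and $\lambda=\rho$. Use the first term of the minimum for buried documents and the second for the others. Taking expectations gives
$$\mathrm{MAP}^*\le\rho V+2H_mV+\sum_{i\in D}\frac{O(V\rho^2)}{\pi(i)\pi^*(i)}.$$
On $D$ we have $\pi(i)>\rho\pi^*(i)$, so the sum is at most $O(V\rho)\sum_jj^{-2}$. Finally, $H_m=O(\rho)$. □

Theorems 1 and 2 prove every entry of the table. They also settle how far a change of loss can improve the ratio. If $\varphi$ is not Lipschitz, then $G(-K)\to\infty$, so $\rho/\sqrt m\to\infty$. Thus *the best order achievable by an admissible loss is $\sqrt m$, and exactly the Lipschitz losses achieve it.*

## 5 Consequences for SOLAR

### 5.1 Long-run Online Performance

In this section $\varphi$ is the squared hinge loss, so $\rho=\Theta(m^{5/8})$. Call a visit *settled* if the displayed ranking sorts the scores of some model that minimizes $F$ among linear models.

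**Theorem 3.** *Fix any features, any distribution $P$ and any $k$ in the protocol of Section 3.3.*

*(a) For SOLAR-I, the upper limit as $Q\to\infty$ of the expected fraction of unsettled visits tends to zero as $C\to0$.*

*(b) For SOLAR-II with any $\gamma>0$, almost surely all but finitely many visits are settled.*

The proof is in Appendix C. Together with Section 4, it determines the worst-case performance of the two algorithms.

**Theorem 4.** *Let $m$ be sufficiently large. In the protocol of Section 3.3, run SOLAR-II with any $\gamma>0$, or SOLAR-I with $C$ below a positive threshold that depends on the instance.*

*(a) There is an instance with two features on which a linear model has MAP and NDCG at least $1-O(m^{-5/8})$. On it, as $Q\to\infty$, the expected online cumulative MAP has upper limit $O(m^{-5/8})$, and the expected online cumulative NDCG has upper limit $O(1/\log m)$.*

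*(b) If $x_1,\dots,x_m$ are linearly independent, then for every $P$ the expected online cumulative MAP has lower limit $\Omega(m^{-5/8})\cdot\mathrm{MAP}^*$.*

*Proof.* The displayed ranking $\pi$ is independent of the current set $S$, so its conditional expected AP is $\mathrm{MAP}(\pi)$. The same holds for NDCG.

(a) Take $P$ from Theorem 1 and a minimizer $v$ of $F$. Set $x_i=(v_i,\mathbb I\{i=\star\})$. The model $(0,1)$ ranks $\star$ first. The model $(1,0)$ attains the unrestricted minimum of $F$, so every settled visit displays a $\varphi$-ranking. By Theorem 3, we may assume that the long-run expected fraction of unsettled visits is at most $m^{-5/8}$. Theorem 1 now gives the result.

(b) Every score vector comes from a linear model, so settled visits again display $\varphi$-rankings. We may assume that their long-run expected fraction is at least $1/2$. Apply Theorem 2. □

### 5.2 Comparison with Counting

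The same triplets support a better ratio than any admissible loss attains. Score each document by the number of triplets it has won minus the number it has lost. With $p_i=\Pr(i\in S)$, the expected gain of $i$ per visit is proportional to
$$\sum_j(p_{ij}-p_{ji})=mp_i-\sum_jp_j.$$
By the strong law of large numbers, this rule eventually sorts $(p_i)$ almost surely. That is Robertson's probability ranking principle [14].

**Proposition 1.** *If $\pi$ sorts $(p_i)$, then $\mathrm{MAP}^*\le7m^{1/3}\,\mathrm{MAP}(\pi)$.*

*Proof.* Let $V=\mathrm{MAP}(\pi)$. Lemma 4.2(a), applied to the prefix ending at $i$, gives $p_i\le2V\sqrt{m/\pi(i)}$. Lemma 4.2(b) then gives
$$\mathrm{MAP}^*\le\lambda V+\sum_{i\in D}\frac{p_i}{\pi^*(i)}\le\lambda V+2V\sqrt{m/\lambda}\sum_{j\ge1}j^{-3/2}.$$
The series is less than 3. Take $\lambda=m^{1/3}$. □

With $x_i=e_i$ and a fixed number of visits, the SOLAR-I vector $w_t/(2C)$ tends to these net win counts as $C\to0$. So for the distribution of Theorem 1, with these features and small $C$, SOLAR-I first learns a nearly perfect ranking with high probability. It loses that ranking as it approaches the minimum of its loss.

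## 6 Conclusions and Future Work

For one query with binary relevance and free scores, the minimizer of SOLAR's loss approximates the optimal MAP within $\Theta(m^{5/8})$ in the worst case. Another admissible loss can improve this to order $\sqrt m$ and no further, while counting wins achieves $O(m^{1/3})$. These are asymptotic worst-case results with unoptimized constants, and they make no claim about benchmark data.

Three questions remain: (i) the ratio when pairs are weighted by the number of relevant documents, or when a fixed regularizer is added; (ii) the exact ratio for non-Lipschitz losses with slowly decaying tails; and (iii) the behavior of SOLAR over finite horizons, and of SOLAR-I with large $C$.

## Appendix A: Proof of Theorem 1

**Construction.** With $c$ and $d$ as in (5), let
$$n=\lceil\rho\rceil,\qquad L=\lceil(K+1)/d\rceil,\qquad h=\lfloor m/(4L)\rfloor,\qquad A=200c.$$
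For large $m$ we have $L\ge3$. We also have $n\le h$, because $n/h=O(K^{-1/2})$.

Split the documents other than $\star$ into groups $B_0,\dots,B_L$, of sizes $n_0,\dots,n_L$. Take $n_0=n_1=n$, and $n_a=h$ for $2\le a<L$. The last group receives all remaining documents, so $n_L\ge m/2$.

Let $S_a=B_0\cup\dots\cup B_a$. Give the set $\{\star\}$ weight 1, and give $S_a$ weight $q_a$, where
$$q_0=q_1=q_L=A/n,\qquad q_a=An/h^2\quad(2\le a<L).$$
Let $P$ be proportional to these weights. Then

$$q_an_an_{a+1}\ge An\qquad(0\le a<L),\tag{8}$$

and
$$\sum_aq_a=O\big(1/\rho+K^3\rho/m^2\big)=O(1/\rho).$$
Thus $S=\{\star\}$ with probability $1-O(1/\rho)$, which proves (a).

For every $j\ne\star$, both $p_{\star j}$ and $p_{j\star}$ are positive. Also $\varphi\ge0$, and $\varphi(z)\to\infty$ as $z\to-\infty$. So $F$, which is invariant under a common shift of the scores, is coercive on $\{v_\star=0\}$ and has a minimizer.

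**Flow inequalities.** By Lemma 4.1(c), the forces depend only on the groups. Write them as $g_{ab}$ for $a<b$, $g_{\star a}$ and $g_{a\star}$. We compute flows with the unnormalized weights, which multiplies them all by the same constant.

The only flow entering $S_a$ comes from $\star$, and it equals $\Phi_a=\sum_{b\le a}n_bg_{\star b}$. All flows are nonnegative, so conservation gives

$$q_an_a\sum_{b>a}n_bg_{ab}\le\Phi_a\quad(a<L),\qquad q_Ln_Lg_{L\star}\le\Phi_L.\tag{9}$$

**Every minimizer scores all of $B_0$ strictly above $\star$.** Suppose that some minimizer gives a document of $B_0$ a score $u_0\le v_\star$. For $a\ge1$, let $u_a$ be the score of an arbitrary document of $B_a$.

By (5), $g_{\star0}\le c$, so $\Phi_0\le cn$. By (8) and (9), $g_{01}\le c/A<1/2$. Hence $u_1<u_0-d<v_\star$. This gives $g_{\star1}\le c$ and $\Phi_1\le2cn$.

For $b\ge2$ we have $u_1-u_b<v_\star-u_b$, so $g_{\star b}\le g_{1b}$ by (4). Using (9) with $a=1$,
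$$\Phi_L\le\Phi_1+\sum_{b\ge2}n_bg_{1b}\le\Phi_1+\frac{\Phi_1}{A}\le3cn.$$

Since $\Phi_a\le\Phi_L$, inequalities (8) and (9) give $g_{a,a+1}\le3c/A<1/2$ for every $a<L$. By (5), each gap $u_a-u_{a+1}$ exceeds $d$. Therefore $u_L-v_\star<-(K+1)$. By (4) and the maximality of $K$,
$$g_{L\star}\ge G(-K-1)>\frac m{(K+1)^3}\ge\frac m{8K^3}.$$
Using $\rho\ge n/2$, we obtain
$$q_Ln_Lg_{L\star}\ge\frac{A\rho^2}{16n}\ge\frac{An}{64}>3cn\ge\Phi_L,$$
which contradicts (9).

So every $\varphi$-ranking has $\pi(\star)\ge n+1$. Its MAP is at most $1/(n+1)+O(1/\rho)$, and its NDCG is at most $1/\log_2(n+2)+O(1/\rho)$. Since $n\ge\rho\ge\sqrt m$, this proves (b). □

## Appendix B: Proof of Lemma 4.3

Recall that $\rho^2=m^2/K^3$ and that $K$ is large when $m$ is. Every $U(\theta)$ is a prefix of $\pi$. Forces on edges leaving it are at most $c$, so Lemma 4.2(a) gives
$$\Psi(\theta)\le cm\,\mathbb E|S\cap U(\theta)|\le2cVm\sqrt{m|U(\theta)|}.$$
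If $|U(\tau-1)|\le m/K^6$, then $\theta=\tau-1$ works. Assume from now on that $|U(\tau-1)|>m/K^6$.

**Step 1: a run of prefixes of comparable size.** Consider the thresholds $\tau-1,\dots,\tau-K$. Put $\theta$ in class $l\ge0$ if $m2^{-l-1}<|U(\theta)|\le m2^{-l}$. Only classes $l<6\log_2K$ occur, and each consists of consecutive thresholds. For large $K$,
$$\sum_{0\le l<6\log_2K}\Big(\sqrt K+\frac K8\,2^{-l/2}\Big)<K.$$
So some class, with $M=m2^{-l}$, contains $\kappa$ thresholds, where

$$\kappa\ge\sqrt K+\frac K8\sqrt{M/m}.\tag{10}$$

Let $W$ be the prefix defined by the lowest threshold of this class. Then $|W|\le M$ and $\mathbb E|S\cap W|\le2V\sqrt{Mm}$.

Keep only the highest $\lfloor\kappa/2\rfloor$ thresholds of the class. Each lies at least $\kappa/2$ above every score outside $W$. By (6), the flow from such a $U(\theta)$ to the complement of $W$ is at most
$$ce^{-\kappa/2}m\,\mathbb E|S|\le2cVm^2e^{-\sqrt K/2}=O(V\rho^2).$$
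Define the random variables
$$X_\theta=\sum_{i\in S\cap U(\theta)}e^{\theta-v_i},\qquad Y_\theta=\sum_{j\in W\setminus(S\cup U(\theta))}e^{v_j-\theta}.$$
Applying (6) to the remaining flow out of $U(\theta)$ gives

$$\Psi(\theta)\le c\,\mathbb E[X_\theta Y_\theta]+O(V\rho^2).\tag{11}$$

**Step 2: discarding crowded thresholds.** Both $X_\theta$ and $Y_\theta$ are at most $N_\theta=\sum_{i\in W}e^{-|v_i-\theta|}$. The thresholds are at least 1 apart and $\sum_{j\ge0}e^{-j}<2$. Hence
$$\sum_\theta N_\theta\le4M,\qquad\sum_\theta\mathbb EX_\theta\le4V\sqrt{Mm}.$$
Put $n=32M/\kappa$. At most $\kappa/8$ thresholds have $N_\theta>n$, and at most $\kappa/8$ have $\mathbb EX_\theta>Vn\sqrt{m/M}$. Discard them.

There remain $r\ge\kappa/5$ thresholds $\theta_1>\dots>\theta_r$. Write $U_a,X_a,Y_a,\Psi_a$ for the corresponding quantities. They satisfy

$$X_a\le n,\qquad Y_a\le n,\qquad\mathbb EX_a\le Vn\sqrt{m/M}.\tag{12}$$

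**Step 3: charging outgoing flow to incoming flow.** Let $I_a=|S\setminus U_a|\cdot|U_a\setminus S|$. This counts pairs with a relevant document outside $U_a$ and an irrelevant one inside it. Each such pair is an edge into $U_a$ with force at least 1, so

$$\mathbb EI_a\le\Psi_a.\tag{13}$$

Fix $S$. Let $b$ be the first index with $|U_b\setminus S|\ge4cn$, or $b=r+1$ if there is none.

Suppose $b\le r$. A relevant document in $U_b$ contributes to $\sum_{a\ge b}X_a$ at most twice what it contributes to $X_b$. Any other relevant document contributes at most 2. Hence
$$\sum_{a\ge b}X_aY_a\le2nX_b+2n|S\setminus U_b|\le2nX_b+\frac{I_b}{2c}.$$

Suppose $b>1$. An irrelevant document outside $U_{b-1}$ contributes to $\sum_{a<b}Y_a$ at most twice what it contributes to $Y_{b-1}$. Each of the fewer than $4cn$ irrelevant documents in $U_{b-1}$ contributes at most 2. Hence
$$\sum_{a<b}X_aY_a\le n(2n+8cn).$$

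Using $X_b\le n$ when $1<b\le r$, we find in all cases that

$$\sum_{a=1}^rX_aY_a\le\frac1{2c}\sum_{a=1}^rI_a+2nX_1+(8c+4)n^2\,\mathbb I\{b>1\}.\tag{14}$$

**Step 4: taking expectations.** For large $K$, (10) gives $4cn\le M/4$. Since $|U_1|>M/2$, the event $b>1$ implies $|S\cap W|>M/4$. By Markov's inequality, $\Pr(b>1)\le8V\sqrt{m/M}$.

Sum (11) over the remaining thresholds and apply (12)–(14):
$$\sum_a\Psi_a\le\frac12\sum_a\Psi_a+O\big(Vn^2\sqrt{m/M}\big)+r\cdot O(V\rho^2).$$
Consequently,
$$\min_a\Psi_a=O\Big(\frac{VM^{3/2}m^{1/2}}{\kappa^3}\Big)+O(V\rho^2).$$
By (10), $\kappa^3\ge(K/8)^3(M/m)^{3/2}$, so the first term is $O(Vm^2/K^3)=O(V\rho^2)$. □

## Appendix C: Proof of Theorem 3

In this appendix, constants may depend on the features, $P$, $k$ and $\gamma$. Let $R=\max\|x_i-x_j\|$, $\mu=k/\binom m2$, and
$$\ell_{ij}(w)=\big(1-w^\top(x_i-x_j)\big)_+,\qquad f(w)=\sum p_{ij}\,\ell_{ij}(w)^2.$$
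Up to a constant factor, $f$ is $F$ restricted to linear models. For a fixed $w$, sums over the triplets of one visit satisfy

$$\mathbb E\sum_t\ell_t(w)^2=\mu f(w),\qquad\mathbb E\sum_t\ell_t(w)z_t=-\frac\mu2\nabla f(w).\tag{15}$$

The map $w\mapsto(\ell_{ij}(w))_{p_{ij}>0}$ is piecewise affine. It sends each polyhedron onto a finite union of polyhedra, which is a closed set. This has two consequences.

First, $f$ attains its infimum on the cone of models whose scores are sorted by a given ranking. There are finitely many rankings. So $f$ has a minimum $f^*$, and there is $\eta>0$ such that a visit is settled whenever its initial model has $f(w)<f^*+\eta$.

Second, suppose $f(w^{(s)})$ converges and $\nabla f(w^{(s)})\to0$ along a subsequence. The loss vectors are bounded, so a further subsequence converges to the loss vector of some model. The gradient is linear in the loss vector, so that model has zero gradient. By convexity, the limit of $f(w^{(s)})$ is $f^*$.

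**SOLAR-I.** The PA-II bound ([6, Theorem 5]; also [18, Theorem 1]) states that, for every $u$ and every sequence with $\|z_t\|\le R$,
$$\sum_t\ell_t(w_t)^2\le\Big(R^2+\frac1{2C}\Big)\Big(\|u\|^2+2C\sum_t\ell_t(u)^2\Big).$$

Let $w^{(s)}$ be the model at the start of visit $s$. Each update moves the model by at most $2CR\,\ell_t(w_t)$. Within that visit, therefore,
$$\ell_t(w^{(s)})\le\ell_t(w_t)+2CR^2\sum_{t'}\ell_{t'}(w_{t'}).$$
A visit has at most $k$ triplets, so $\sum_t\ell_t(w^{(s)})^2\le(1+2CR^2k)^2\sum_t\ell_t(w_t)^2$. Taking $u$ to be a minimizer and using (15), we get
$$\limsup_{Q\to\infty}\frac1Q\sum_{s\le Q}\mathbb Ef(w^{(s)})\le(1+2CR^2k)^3f^*.$$
By Markov's inequality, the expected fraction of unsettled visits has upper limit at most $((1+2CR^2k)^3-1)f^*/\eta$. This proves (a).

**SOLAR-II.** Consider a visit that starts at $(w,\Sigma)$ and ends at $(w',\Sigma')$. Expectations below are conditional on earlier visits, and $f$ stands for $f(w)$.

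Let $\delta=\operatorname{tr}(\Sigma-\Sigma')$ and $\bar\delta=\mathbb E\delta$. The covariance matrices are positive definite and non-increasing, so the values of $\delta$ over all visits sum to at most $\operatorname{tr}I$. Hence the values of $\bar\delta$ have a finite sum almost surely.

A covariance update lowers the trace by $\|\Sigma_tz_t\|^2/\beta_t$, and $\gamma\le\beta_t\le\gamma+R^2$. So $\|\Sigma_tz_t\|=O(\sqrt\delta)$ whenever $\ell_t(w_t)>0$.

We have $\ell_t(w)=O(\sqrt f)$, and each step moves the model by at most $R\,\ell_t(w_t)/\gamma$. Induction over the at most $k$ steps gives $\ell_t(w_t)=O(\sqrt f)$. Hence every model in the visit, including $w'$, lies within $O(\sqrt{\delta f})$ of $w$.

A covariance update satisfies $\Sigma_tz_t/\beta_t=\Sigma_{t+1}z_t/\gamma$. Therefore
$$w'-w=\frac1\gamma\sum_t\ell_t(w_t)\,\Sigma_{t+1}z_t.$$
Replacing $\Sigma_{t+1}$ by $\Sigma$ changes this by $O(\delta\sqrt f)$. Next, replacing $\ell_t(w_t)$ by $\ell_t(w)$ changes term $t$ by $O(\sqrt{\delta f})\,\|\Sigma z_t\|$. The change is nonzero only in the following two cases.

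- If $\ell_t(w_t)>0$, then $\|\Sigma z_t\|\le\|\Sigma_tz_t\|+R\delta=O(\sqrt\delta)$.
- If $\ell_t(w)>0$, then the same triplet would cause an update if it came first in the visit. That event has probability bounded away from zero, so $\|\Sigma z_t\|^2=O(\bar\delta)$.

By (15), it follows that
$$\mathbb E[w'-w]=-\frac\mu{2\gamma}\Sigma\nabla f(w)+O(\bar\delta\sqrt f),\qquad\mathbb E\|w'-w\|^2=O(\bar\delta f).$$
The gradient of $f$ is Lipschitz, and $\|\nabla f(w)\|=O(\sqrt f)$. Hence
$$\mathbb Ef(w')\le(1+O(\bar\delta))f(w)-\frac\mu{2\gamma}\nabla f(w)^\top\Sigma\,\nabla f(w).$$

The Robbins–Siegmund theorem [13] concerns nonnegative adapted sequences with $\mathbb E[Z_{s+1}\mid\mathcal F_s]\le(1+\alpha_s)Z_s-\zeta_s$. It states that if $\sum\alpha_s<\infty$ almost surely, then almost surely $Z_s$ converges and $\sum\zeta_s<\infty$.

So $f(w^{(s)})$ converges almost surely, and the terms $\nabla f^\top\Sigma\nabla f$ have a finite sum. Each covariance update adds $z_tz_t^\top/\gamma$ to $\Sigma^{-1}$, so at visit $s$ we have $\Sigma\succeq(1+skR^2/\gamma)^{-1}I$. Since the harmonic series diverges, $\nabla f(w^{(s)})\to0$ along a subsequence. Thus $f(w^{(s)})\to f^*$ almost surely, which proves (b). □
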